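# Bounds on the Margin Gained by Learning the Covariance of a Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a sample is separated with margin $\gamma$ by a homogeneous classifier using a Gaussian kernel with a learned covariance matrix. We ask how much of this margin survives when a spherical Gaussian kernel is used instead. If the matrix has condition number $\chi$, we show that a spherical kernel attains margin $\gamma^{\mathcal O(\sqrt\chi)}$. The bound is **independent of the dimension**, and of the size and diameter of the sample. The order $\sqrt\chi$ is optimal, even if an arbitrary fixed kernel may replace the spherical one, and the exponent tends to one as $\chi\to1$. Among radial kernels valid in all dimensions, only the Gaussian admits a dimension-free comparison of this kind.

## 1 Introduction

Letting a support vector machine choose its kernel has a cost and a benefit. The cost is additional estimation error. Srebro and Ben-David [1] bounded it by showing that $\tilde{\mathcal O}(d_\phi+1/\gamma^2)$ examples suffice for learning at margin $\gamma$ with a kernel family of pseudodimension $d_\phi$. The benefit is that a richer family may offer a larger $\gamma$. To compare two families using their bound, one must know how much larger. In this paper we answer this question for Gaussian kernels.

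### 1.1 Learning the Covariance

For a positive definite $\ell\times\ell$ matrix $A$, let
$$K_A(x,x')=\exp\left(-\tfrac12(x-x')^\top A(x-x')\right).$$
One may tune only the scale of a spherical kernel $K_{\lambda I}$, or learn all of $A$ [2, 3]. The first family has pseudodimension at most one, and the second at most $\ell(\ell+1)/2$ [1, Lemmas 8 and 9].

Write $\gamma_A$ for the best margin that $K_A$ attains on a given sample. As in [1], classifiers have no bias term. Call $A$ and $B$ **$\kappa$-close** if
$$\kappa^{-1}A\preccurlyeq B\preccurlyeq\kappa A .$$
A matrix with condition number $\chi$ is $\sqrt\chi$-close to $\lambda I$, where $\lambda$ is the geometric mean of its extreme eigenvalues. Our question is therefore how small $\gamma_B$ can be, given $\gamma_A$ and $\kappa$.

### 1.2 Comparing Gaussian Kernels—Previous Work

Lemma 2 of [1] shows that kernels with close values have close predictors. Its error is additive, so it gives no margin guarantee once the kernels differ by more than $\gamma_A^2$. Cristianini *et al.* [4] showed that the margin varies smoothly with the width, which is also a local statement.

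Another approach compares the Hilbert spaces of the two kernels [5–7]. For $B=\kappa A$, the space of $K_A$ embeds in that of $K_B$ with norm exactly $\kappa^{\ell/4}$, while for $B=A/\kappa$ there is no inclusion [6, Proposition 3.5]. This gives a bound exponential in the dimension in one direction, and nothing in the other. We know of no earlier positive lower bound on $\gamma_{A/2}$ in terms of an arbitrary $\gamma_A>0$ alone.

Fixed kernels have been used to simulate larger classes in other settings. Shalev-Shwartz *et al.* [8] approximate sigmoids of linear functions on a ball. Kothari and Livni [9] construct a universal space for kernels on the hypercube that depend only on norms and inner products. These results reproduce the *values* of predictors. In our problem that would require a norm growing with the dimension (Section 5.3).

### 1.3 New, Dimension-Free, Margin Bounds

We prove that for every sample and all $\kappa$-close $A$ and $B$,
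$$\gamma_B\ge\gamma_A^{\,C\kappa},$$
where $C$ is an absolute constant (Theorem 1). In particular, $\sup_\lambda\gamma_{\lambda I}\ge\gamma_A^{C\sqrt\chi}$. Learning a well-conditioned covariance thus gains only polynomially in margin, however many parameters it has. We also show the following.

- For $\kappa=1+\epsilon$ the exponent improves to $1+\mathcal O(\sqrt\epsilon)$ (Theorem 2).
- An exponent of order $\kappa$ is necessary, both for spherical kernels with a tuned scale and for *every* fixed kernel (Theorem 3).
- For every other radial kernel valid in all dimensions, a matrix arbitrarily close to $I$ can raise the margin from $1/\sqrt\ell$ to a constant (Theorem 4).

### 1.4 Outline of the Argument

Multiplying a predictor by a positive function does not change its classifications. We exploit this freedom instead of approximating the predictor.

A sample with margin $\gamma$ is covered by $\mathrm{poly}(1/\gamma)$ balls of radius $\mathcal O(\sqrt{\log(1/\gamma)})$ (Section 2). We build positive multipliers from their centers by Gaussian smoothing. The logarithm of the number of centers then plays the role usually played by the dimension.

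Next we dilate the modified predictor by a complex number $s$ and correlate it with the optimal dual weights for $K_B$. The correlation is entire in $s$. It is large at $s=1$ because the signs agree, and near $s=0$ it is controlled by $\gamma_B$. A growth bound prevents it from changing too much in between (Section 3). Obtaining an exponent near one requires treating all the balls together (Section 4).

The tools are classical: the tensor power trick, the Segal–Bargmann transform [10], and the Jensen and Hadamard inequalities of complex analysis.

## 2 Preliminaries

**Notation:** We write $|u|$ for the Euclidean norm and $M[u]=u^\top Mu$. The letter $g$ always denotes a standard Gaussian vector in $\mathbb R^\ell$. Logarithms are natural.

### 2.1 Margins

Fix a sample $(x_1,y_1),\dots,(x_n,y_n)$ with $y_i\in\{\pm1\}$. For a kernel $K$, let $\|\cdot\|_K$ be the norm of its reproducing kernel Hilbert space and $\mathcal F_K$ the unit ball. Define
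$$\gamma_K=\max_{f\in\mathcal F_K}\min_i y_if(x_i),\qquad N_K(\alpha)^2=\sum_{i,j}\alpha_i\alpha_jK(x_i,x_j)\quad(\alpha\in\mathbb R^n).$$
We abbreviate the subscript $K_A$ to $A$. By Cauchy–Schwarz, for real or complex $f$ in the space,
$$\Big|\sum_i\alpha_if(x_i)\Big|\le N_K(\alpha)\|f\|_K. \tag{1}$$
We also use the product rule $\|ff'\|_{KK'}\le\|f\|_K\|f'\|_{K'}$ [11].

Call $\alpha$ **admissible** if $y_i\alpha_i\ge0$ for all $i$ and $\sum_i|\alpha_i|=1$. The margin is the distance from the origin to the convex hull of the signed feature vectors, which gives the usual duality:

**Fact 1.** *The margin $\gamma_K$ is the minimum of $N_K$ over admissible weights. If $\beta$ is a minimizer, then $y_i\sum_j\beta_jK(x_i,x_j)\ge\gamma_K^2$ for every $i$.*

### 2.2 Exponential Kernels

For $t>0$, let $\mathcal E_t$ be the complex Hilbert space of the kernel $e^{t\langle u,u'\rangle}$. It consists of the entire functions $G(u)=\sum_\nu G_\nu u^\nu$ with
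$$\|G\|_t^2=\sum_\nu \nu!\,t^{-|\nu|}|G_\nu|^2<\infty,$$
where $\nu$ ranges over multi-indices. Let $\mathcal E_0$ consist of the constants, normed by absolute value.

**Fact 2.**

- *(a) If $s\in\mathbb C$ and $|s|^2t\le t'$, then $\|G(s\,\cdot)\|_{t'}\le\|G\|_t$.*
- *(b) $\|GH\|_{t+t'}\le\|G\|_t\|H\|_{t'}$.*
- *(c) $\|e^{\langle b,\cdot\rangle}\|_t^2=e^{|b|^2/t}$ for $b\in\mathbb R^\ell$.*
- *(d) If $M\succcurlyeq tI$ and $z\in\mathbb R^\ell$, then $x\mapsto e^{-M[x-z]/2}G(x-z)$ has $K_M$-norm at most $\|G\|_t$.*

Parts (a) and (c) follow from the formula for the norm, and (b) is the product rule. For (d), put $u=x-z$ and $u'=x'-z$, and factor
$$K_M(x,x')=e^{-M[u]/2}e^{-M[u']/2}\cdot e^{t\langle u,u'\rangle}\cdot e^{u^\top(M-tI)u'}.$$
The constant one has unit norm for the last factor, so the product rule applies.

The next lemma is a vector-valued form of the contractivity of the Segal–Bargmann transform.

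**Lemma 3.** *Let $t>0$ and $t'\ge0$. Let $v\mapsto\Theta_v$ be a measurable map from $\mathbb R^\ell$ to $\mathcal E_{t'}$ taking finitely many values. Then $H(u)=\mathbf E\,\Theta_{u+g/\sqrt t}(u)$ satisfies*
$$\|H\|_{t+t'}^2\le\mathbf E\,\|\Theta_{g/\sqrt t}\|_{t'}^2 .$$

*Proof.* Let $e_u(g)=\exp(\sqrt t\langle g,u\rangle-t|u|^2/2)$. Shifting the Gaussian gives
$$H(u)=\mathbf E\big[e_u(g)\,\Theta_{g/\sqrt t}(u)\big]. \tag{2}$$
Since $\mathbf E\,e_ue_{u'}=e^{t\langle u,u'\rangle}$, the map $u\mapsto e_u(g)e^{t'\langle u,\cdot\rangle}\in L^2(g;\mathcal E_{t'})$ is a feature map for $e^{(t+t')\langle u,u'\rangle}$. By (2), $H$ is the linear predictor with weight vector $g\mapsto\Theta_{g/\sqrt t}$. □

### 2.3 Normalizing and Covering the Sample

We will prove inequalities $\gamma_B\ge\gamma_A^{E}$ in which $E$ depends only on $\kappa$. Replacing $x$ by $A^{1/2}x$, we may assume $A=I$. The case $\gamma_I=0$ is trivial. If $\gamma_I=1$, all labeled examples coincide and $\gamma_B=1$.

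Otherwise, consider the sample of all concatenations $(x_{i_1},\dots,x_{i_k})$, labeled by $y_{i_1}\cdots y_{i_k}$. Its margin under $B\oplus\dots\oplus B$ is exactly $\gamma_B^k$. Indeed, the tensor power of an optimal predictor gives the lower bound, and the tensor power of optimal admissible weights gives the upper bound. The same holds for $I$, and direct sums preserve $\kappa$-closeness. Taking $k$ large, we may therefore assume in Sections 3 and 4 that
$$A=I,\qquad \gamma_I=e^{-L}\ \text{ with }L\ge1.$$
Set $r=\sqrt{6L}$. In those sections $\alpha$ and $\beta$ are admissible weights with $N_B(\alpha)=\gamma_B$ and $N_I(\beta)=\gamma_I$.

**Lemma 4.** *There is a set $Z$ of $m\le e^{r^2/2}$ points such that every $x_i$ is within distance $r$ of $Z$.*

*Proof.* Take a maximal set of sample points with pairwise distances greater than $r$. Giving each the weight $y_i/m$, Fact 1 yields $e^{-2L}\le1/m+e^{-3L}$. Hence $1/m\ge e^{-3L}$. □

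Let $c(v)$ denote the point of $Z$ nearest to $v$, with ties broken in a fixed order.

## 3 Margins under a Change of Covariance

In this section we prove our main result.

**Theorem 1.** *For any sample in any dimension, and any $\kappa$-close $A$ and $B$,*
$$\gamma_B\ge\gamma_A^{\,C\kappa},\qquad C=6\cdot10^5 .$$

We first construct a function of small norm that decays like a Gaussian along the rays through the sample points. The construction works for any choice of origin.

**Lemma 5.** *There is a function $w$, real on $\mathbb R^\ell$, with $\|w\|_1\le1$ and $w(u)^2\ge1/2$ for real $|u|\le2r$. Moreover, for every sample point $x$ and every $s\in\mathbb C$ with $\operatorname{Re}s\ge0$ and $|s|\le2$,*
$$|w(sx)|\le\exp\left(-\tfrac12\operatorname{Re}(s^2)|x|^2+8r|s||x|\right).$$

*Proof.* Let
$$P=\{v:\langle v,z\rangle\le4r|z|\text{ for all }z\in Z\},\qquad w(u)=\Pr(u+g\in P).$$
Lemma 3, with $t=1$ and $t'=0$, gives $\|w\|_1\le1$. For $|u|\le2r$, a union bound gives $1-w(u)\le me^{-2r^2}\le e^{-9}$.

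Let $\sigma=\operatorname{Re}s\in[0,2]$, and suppose $\sigma|x|>8r$. Then $z=c(x)$ is nonzero, and
$$\langle x,z\rangle/|z|\ge|z|-r\ge|x|-2r.$$
The event $\sigma x+g\in P$ thus forces $\langle g,z\rangle/|z|\le8r-\sigma|x|$. This has probability at most $e^{-(\sigma|x|-8r)^2/2}$, so
$$w(\sigma x)\le\exp\left(-\tfrac12\sigma^2|x|^2+8r\sigma|x|\right).$$
The same bound holds when $\sigma|x|\le8r$, since its right side is then at least one.

Finally, (2) continues analytically to $w(sx)=\mathbf E[1_P(g)e^{s\langle g,x\rangle-s^2|x|^2/2}]$. Hence $|w(sx)|\le e^{(\operatorname{Im}s)^2|x|^2/2}w(\sigma x)$. □

This decay disappears as $\arg s\to\pm\pi/4$. Working in a fixed smaller sector would give an exponent superlinear in $\kappa$. We use instead a domain that becomes tangent to the full sector at the origin.

**Lemma 6.** *Let $R>0$, and let $F$ be entire with $|F(1)|\ge e^{-R}$. Suppose that*
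$$\log|F(s)|\le R\,\frac{|s|^2}{\operatorname{Re}(s^2)}\qquad\text{for }0<|s|\le2,\ |\arg s|<\pi/4 .$$
*Then $\max_{|s|^2\le\eta}\log|F(s)|\ge-38R/\eta$ for every $0<\eta\le1$.*

*Proof.* On the disc $|\omega-1|\le1$ define, using principal roots,
$$s(\omega)=\frac{\sqrt{2\omega}}{\sqrt{1+\sqrt\omega}} .$$
This function is continuous on the disc and holomorphic inside it. It satisfies $s(1)=1$, $\operatorname{Re}s\ge0$ and $|s|^2\le2|\omega|\le4$.

For $\omega\ne0$, the number $2/s^2=\omega^{-1}+\omega^{-1/2}$ has real part at least $(2|\omega|)^{-1/2}$ and modulus at most $(1+\sqrt2)/|\omega|$. Therefore $|\arg s|<\pi/4$ and
$$\frac{|s|^2}{\operatorname{Re}(s^2)}\le(2+\sqrt2)\,|\omega|^{-1/2}. \tag{3}$$

Parametrize the boundary by $\omega=1-e^{\pm i\pi\theta}$ with $0\le\theta\le1$, so that $2\theta\le|\omega|\le\pi\theta$. The boundary average of the right side of (3) is at most $(2+\sqrt2)\sqrt2<5$. On the arc $\theta\le\eta/(2\pi)$ we have $|s|^2\le\eta$. Jensen's inequality for the holomorphic function $F\circ s$ now gives
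$$-R\le\log|F(1)|\le\frac{\eta}{2\pi}\max_{|s|^2\le\eta}\log|F(s)|+5R .$$
The claim follows since $12\pi<38$. □

**Proof of Theorem 1:** We begin by choosing the origin. For $z\in Z$ and $p\in\mathbb R^\ell$, let
$$W_z(p)=\sum_{i:\,c(x_i)=z}|\alpha_i|\,e^{-B[x_i-p]/2}.$$
Let $W=W_{z_0}(p_0)$ be the maximum over both arguments. Some cell $\{i:c(x_i)=z\}$ has weight at least $1/m$. Taking $p=z$ for that cell shows that $W\ge e^{-\kappa r^2/2}/m\ge e^{-\kappa r^2}$.

The gradient of $W_{z_0}$ vanishes at $p_0$, so $p_0$ is a convex combination of the points in the cell of $z_0$. All these points are therefore within $2r$ of $p_0$. Translate so that $p_0=0$, and put $a_i=\alpha_ie^{-B[x_i]/2}/W$. Then
$$y_ia_i\ge0,\qquad\sum_i|a_i|\le m,\qquad\sum_{i:\,|x_i|\le2r}|a_i|\ge1. \tag{4}$$
Since $B\succcurlyeq I/\kappa$, inequality (1) and Fact 2(d) give
$$\Big|\sum_ia_iG(x_i)\Big|\le e^{\kappa r^2}\gamma_B\|G\|_{1/\kappa}\qquad\text{for all }G\in\mathcal E_{1/\kappa}. \tag{5}$$

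Take $w$ from Lemma 5. For $v\in\mathbb R^\ell$ define
$$G_v(u)=w(u)^2e^{\langle u,v\rangle-|v|^2/2},\qquad F_v(s)=\sum_ia_iG_v(sx_i).$$
By Fact 2(b,c), $\|G_v\|_3\le1$. Hence $F_v$ is entire, and Fact 2(a) and (5) give
$$|F_v(s)|\le e^{\kappa r^2}\gamma_B\qquad\text{for }|s|^2\le1/(3\kappa). \tag{6}$$

At $s=1$, Fact 1 and (4) give
$$\sum_j\beta_jF_{x_j}(1)=\sum_i|a_i|\,w(x_i)^2e^{|x_i|^2/2}\;y_i\sum_j\beta_jK_I(x_i,x_j)\ge\frac{\gamma_I^2}{2}\ge e^{-r^2}.$$
Since $\sum_j|\beta_j|=1$, we can fix $v=x_j$ with $|F_v(1)|\ge e^{-r^2}$.

It remains to bound the growth of $F_v$. For $s$ in the sector of Lemma 6, Lemma 5 gives
$$\log|G_v(sx_i)|\le-\operatorname{Re}(s^2)|x_i|^2+(16r+|v|)|s||x_i|-|v|^2/2.$$
Maximizing over $|x_i|$ and using (4), we get
$$\log|F_v(s)|\le\frac{r^2}2+\frac{(16r+|v|)^2}{4}\cdot\frac{|s|^2}{\operatorname{Re}(s^2)}-\frac{|v|^2}2. \tag{7}$$
Set $s=1$ and use $(16r+|v|)^2\le768r^2+\frac32|v|^2$. This yields $-r^2\le193r^2-|v|^2/8$, and so $|v|\le40r$.

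Substituting back into (7), we see that $F_v$ satisfies the hypotheses of Lemma 6 with $R=785r^2$. Taking $\eta=1/(3\kappa)$ and comparing with (6),
$$\log\gamma_B\ge-(1+114\cdot785)\kappa r^2\ge-6\cdot10^5\kappa L .\qquad\square$$

## 4 Margins under a Small Change of Covariance

The preceding proof uses a single cell. It loses a power of $m$, and hence of the margin, even when $B=A$. We now avoid this loss.

**Theorem 2.** *If $A$ and $B$ are $(1+\epsilon)$-close with $0<\epsilon\le2^{-10}$, then on every sample*
$$\gamma_B\ge\gamma_A^{\,1+500\sqrt\epsilon}.$$

Set $t=\sqrt\epsilon\le1/32$ and $\Delta=I-B$. The operator norm of $\Delta$ is at most $t^2$. Near a center $z$, multiplication by $e^{\Delta[x-z]/2}$ converts the Gaussian factor $e^{-|x-z|^2/2}$ into $e^{-B[x-z]/2}$. We join these local multipliers by choosing the center from a noisy copy of $x$, for which we need the usual error estimate for nearest-point decoding.

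**Lemma 7.** *If $p$ is at distance $D$ from $Z$, then for all $\tau>0$ and $z\in Z$,*
$$\Pr\big(c(p+g/\sqrt\tau)=z\big)\le\exp\left(\tau D^2/8-\tau|p-z|^2/16\right).$$

*Proof.* Let $z_0=c(p)$ and $d=|p-z|\ge D$. The claim is trivial for $z=z_0$. Otherwise the event implies $2\langle g,z-z_0\rangle/\sqrt\tau\ge d^2-D^2$. Since $|z-z_0|\le d+D$, its probability is at most $e^{-\tau(d-D)^2/8}$. Finally, $(d-D)^2\ge d^2/2-D^2$. □

**Lemma 8.** *Define*
$$h(x)=\mathbf E\exp\left(\tfrac12\Delta\big[x-c(x+g/\sqrt t)\big]\right),\qquad H_z(u)=e^{-\Delta[u]/2}h(z+u).$$
*Then $e^{-8tr^2}\le h(x_i)\le e^{8tr^2}$ for all $i$, and $\|H_z\|_{2t}\le e^{8tr^2}$ for all $z\in Z$.*

*Proof.* Let $Y_p=t\,|p-c(p+g/\sqrt t)|^2/16$. Lemma 7 gives $\mathbf Ee^{Y_{x_i}}\le me^{tr^2/8}\le e^{r^2}$, and $\mathbf Ee^{Y_z}\le m$ for $z\in Z$. The exponent in the definition of $h(x_i)$ has absolute value at most $8tY_{x_i}$. Both bounds on $h(x_i)$ follow by Jensen's inequality.

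Next, $H_z(u)=\mathbf E\,\Theta_{u+g/\sqrt t}(u)$, where
$$\Theta_v(u)=\exp\left(u^\top\Delta b+\tfrac12\Delta[b]\right),\qquad b=z-c(z+v).$$
By Fact 2(c), $\|\Theta_v\|_t^2=\exp(|\Delta b|^2/t+\Delta[b])\le e^{2t^2|b|^2}$. Since $32t\le1$, Lemma 3 gives
$$\|H_z\|_{2t}^2\le\mathbf Ee^{32tY_z}\le m^{32t}\le e^{16tr^2}.\qquad\square$$

**Proof of Theorem 2:** Let $\xi_i(v)=\pi^{-\ell/4}e^{-|v-x_i|^2/2}$ and $p_{ij}=(x_i+x_j)/2$. Completing the square gives
$$Q_{ij}^z:=\int_{c(v)=z}\xi_i(v)\xi_j(v)\,dv=e^{-|x_i-x_j|^2/4}\Pr\big(c(p_{ij}+g/\sqrt2)=z\big). \tag{8}$$
In particular, $\sum_zQ_{ij}^z=K_{I/2}(x_i,x_j)$. Writing $u_i=x_i-z$, define the entire function
$$T(s)=\sum_{z\in Z}\sum_{i,j}\alpha_i\beta_j\,h(x_i)\,Q^z_{ij}\exp\left(-\frac{|u_i|^2+|u_j|^2}4+\frac s2\langle u_i,u_j\rangle\right).$$
We estimate it at $s=1$ and on two circles.

*At $s=1$.* The exponential equals $K_{I/2}(x_i,x_j)$. By Fact 1 and Lemma 8,
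$$T(1)=\sum_{i,j}\alpha_i\beta_jh(x_i)K_I(x_i,x_j)\ge e^{-8tr^2}\gamma_I^2. \tag{9}$$

*On the circle $|s|^2=1-6t$.* Let $M=B-I/2$, so that $M\succcurlyeq(\frac12-t)I$. For $v\in\mathbb R^\ell$, take $z=c(v)$ and put
$$\alpha_i^v=\alpha_i\xi_i(v),\qquad\beta_j^v=\beta_j\xi_j(v),\qquad G^v(u)=\sum_j\beta_j^ve^{-|u_j|^2/4+\langle u,u_j\rangle/2}.$$
Then $\|G^v\|_{1/2}=N_{I/2}(\beta^v)$, and
$$T(s)=\int\sum_i\alpha_i^v\,e^{-M[u_i]/2}H_z(u_i)\,G^v(su_i)\,dv .$$
By Fact 2(a,b) and Lemma 8, $\|H_z\,G^v(s\,\cdot)\|_{1/2-t}\le e^{8tr^2}N_{I/2}(\beta^v)$. Fact 2(d) and (1) therefore give
$$|T(s)|\le e^{8tr^2}\int N_M(\alpha^v)N_{I/2}(\beta^v)\,dv\le e^{8tr^2}\gamma_B\gamma_I. \tag{10}$$
The last step is Cauchy–Schwarz, together with $\int N_M(\alpha^v)^2dv=N_B(\alpha)^2$ and $\int N_{I/2}(\beta^v)^2dv=N_I(\beta)^2$.

*On the circle $|s|=5/4$.* The exponent in the definition of $T$ has real part at most
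$$\frac{|u_i|^2+|u_j|^2}{16}=\frac{|p_{ij}-z|^2}8+\frac{|x_i-x_j|^2}{32}.$$
The squared distance from $p_{ij}$ to $Z$ is at most $2r^2+|x_i-x_j|^2/2$. By (8) and Lemma 7 with $\tau=2$,
$$Q_{ij}^z\le\exp\left(\frac{r^2}2-\frac{|x_i-x_j|^2}8-\frac{|p_{ij}-z|^2}8\right).$$
Summing over $z$, $i$ and $j$, we obtain
$$|T(s)|\le e^{8tr^2}me^{r^2/2}\le e^{8tr^2}e^{r^2}. \tag{11}$$

Define $\theta$ by $(1-6t)^{(1-\theta)/2}(5/4)^\theta=1$. Then
$$0<\theta\le\frac{3t}{(1-6t)\log(5/4)}\le17t.$$
Hadamard's three circles theorem and (9)–(11) give
$$e^{-8tr^2}\gamma_I^2\le e^{8tr^2}(\gamma_B\gamma_I)^{1-\theta}e^{\theta r^2}.$$
Substituting $r^2=6L$ and using $1-\theta\ge15/32$,
$$\log\frac1{\gamma_B}\le\left(1+\frac{96t+8\theta}{1-\theta}\right)L\le(1+500t)L.\qquad\square$$

## 5 Fixed Kernels versus Learned Kernels

We now apply the comparison to learning and examine its limits. Let $\mathcal K_\kappa$ be the family of kernels $K_A$ for which $A$ is $\kappa$-close to $I$. Let $E(\kappa)$ be the best exponent supplied by Theorems 1 and 2.

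### 5.1 Learning with a Spherical Kernel

Write $\mathrm{err}(f)=\Pr(Yf(X)\le0)$, and let $\widehat{\mathrm{err}}^{\gamma}(f)$ be the fraction of an i.i.d. sample on which $y_if(x_i)<\gamma$. For a fixed kernel with $K(x,x)\le1$ and a fixed $\rho>0$, the standard margin bound [12] states that, with probability at least $1-\delta$, every $f\in\mathcal F_K$ satisfies
$$\mathrm{err}(f)\le\widehat{\mathrm{err}}^\rho(f)+\sqrt{\mathcal O(\rho^{-2}+\log(1/\delta))/n}.$$

**Corollary 9.** *Fix $0<\gamma<1$ and set $\rho=\gamma^{E(\kappa)}$. Let $\hat f$ minimize $\widehat{\mathrm{err}}^\rho$ over $\mathcal F_{K_I}$. With probability at least $1-\delta$,*
$$\mathrm{err}(\hat f)\le\min_{K\in\mathcal K_\kappa}\min_{f\in\mathcal F_K}\widehat{\mathrm{err}}^{\gamma}(f)+\sqrt{\frac{\mathcal O\big(\gamma^{-2E(\kappa)}+\log(1/\delta)\big)}n}.$$

*Proof.* Apply Theorem 1 or 2 to the examples that the minimizing $f$ classifies with margin $\gamma$. This shows that $\widehat{\mathrm{err}}^\rho(\hat f)\le\widehat{\mathrm{err}}^\gamma(f)$. Now use the standard bound. □

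In the separable case, an ordinary hard-margin SVM finds such an $\hat f$. Thus $\mathcal K_\kappa$ can be learned to any fixed accuracy in time polynomial in $\ell$ and $\gamma^{-\kappa}$, with no search over matrices.

### 5.2 Optimality of the Exponent

Parities have small margin under every fixed kernel, by a known averaging argument (see [13, 14]). We show that a rank-one change of the covariance gives them a much larger margin. The construction uses the familiar representation of a parity as an oscillating function of one linear form.

**Theorem 3.** *Let $\kappa\ge2$ and $0<\gamma\le\kappa^{-8}$, and put $\ell=\lfloor\kappa\log(1/\gamma)/11\rfloor$. For $J\subseteq\{1,\dots,\ell\}$, let $S_J$ be the cube $\{0,1\}^\ell$ labeled by $(-1)^{\langle1_J,x\rangle}$.*

- *(a) Every $S_J$ has margin at least $\gamma$ under some kernel in $\mathcal K_\kappa$.*
- *(b) Every kernel with $K(x,x)\le1$ has margin at most $\gamma^{\kappa/64}$ on some $S_J$.*
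- *(c) For $J=\{1,\dots,\ell\}$, every spherical Gaussian kernel has margin at most $\gamma^{\kappa/64}$ on $S_J$.*

*Proof.* Let $L=\log(1/\gamma)\ge8\log\kappa$. Then $\kappa L\ge11$, so $\ell\ge\kappa L/22$ and $\ell+1\le\kappa L\le e^L$.

For (a), take
$$A=\frac1\kappa I+\frac{\kappa}{2\ell}1_J1_J^\top,$$
which is $\kappa$-close to $I$. Then $K_A=K_{I/\kappa}\cdot K'$, where
$$K'(x,x')=e^{-\lambda\langle1_J,x-x'\rangle^2},\qquad\lambda=\frac{\kappa}{4\ell}\le1.$$
Given admissible $\alpha$, let $b_k$ be the sum of its weights over the points with $\langle1_J,x\rangle=k$. The label depends only on $k$, so $\sum_{k=0}^\ell|b_k|=1$. Restricting the following integral to $[-\pi,\pi]$ and using Parseval's identity,
$$N_{K'}(\alpha)^2=\int_{\mathbb R}\Big|\sum_kb_ke^{ik\omega}\Big|^2\frac{e^{-\omega^2/(4\lambda)}}{\sqrt{4\pi\lambda}}\,d\omega\ge e^{-\pi^2/(4\lambda)}\sum_kb_k^2\ge\frac{e^{-\pi^2\ell/\kappa}}{\ell+1}.$$
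By Fact 1, this bounds $\gamma_{K'}^2$ from below.

All values of $K_{I/\kappa}$ on the cube are at least $e^{-\ell/(2\kappa)}$. Fact 1, applied with all labels positive, gives a function in $\mathcal F_{K_{I/\kappa}}$ that is at least $e^{-\ell/(4\kappa)}$ on the cube. Multiplying it by an optimal predictor for $K'$ yields
$$\gamma_A^2\ge\frac{e^{-(\pi^2+1/2)\ell/\kappa}}{\ell+1}\ge e^{-2L}.$$

For (b), use the weights $\alpha_x=2^{-\ell}(-1)^{\langle1_J,x\rangle}$. By orthogonality of parities, the average of $N_K(\alpha)^2$ over $J$ is $4^{-\ell}\sum_xK(x,x)\le2^{-\ell}$. Some $S_J$ therefore has margin at most $2^{-\ell/2}\le\gamma^{\kappa/64}$.

For (c), the same weights give $N_{\mu I}(\alpha)^2=\big((1-e^{-\mu/2})/2\big)^\ell\le2^{-\ell}$ for every scale $\mu>0$. □

Learning parities under the uniform distribution from statistical queries requires either $2^{\Omega(\ell)}$ queries or tolerance $2^{-\Omega(\ell)}$ [15]. By part (a), a cost of $\gamma^{-\Omega(\kappa)}$ for learning $\mathcal K_\kappa$ is unavoidable in that model as well.

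### 5.3 Other Radial Kernels

By Schoenberg's theorem [16], a continuous $\psi$ with $\psi(0)=1$ defines a kernel $\psi(|x-x'|^2)$ in every dimension exactly when
$$\psi(q)=\int e^{-sq}\,d\nu(s)$$
for a probability measure $\nu$ on $[0,\infty)$. Point masses give the Gaussian kernels, including the constant kernel as a degenerate case.

**Theorem 4.** *Suppose $\nu$ is not a point mass, and let $\kappa>1$. There is $\gamma_0>0$ such that, for every even $\ell$, some sample in $\mathbb R^\ell$ and some $I\preccurlyeq A\preccurlyeq\kappa I$ have the following property. The kernel $\psi(A[x-x'])$ has margin at least $\gamma_0$, while every kernel $\psi(\lambda|x-x'|^2)$ has margin at most $1/\sqrt\ell$.*

*Proof.* Label half of the standard basis vectors positively and half negatively. For a spherical kernel, the weights $y_i/\ell$ give $N^2=(1-\psi(2\lambda))/\ell\le1/\ell$.

Let $A$ be diagonal, with $A_{ii}=1$ for positive examples and $A_{ii}=\kappa$ for negative ones. The Gram matrix is $(\psi(A_{ii}+A_{jj}))_{ij}$ plus a nonnegative diagonal matrix. Admissible weights have class sums $b=(p,p-1)$ for some $p\in[0,1]$. Hence
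$$N^2\ge b^\top\Psi b\ge\tfrac12\lambda_{\min}(\Psi),\qquad\Psi=\begin{pmatrix}\psi(2)&\psi(1+\kappa)\\ \psi(1+\kappa)&\psi(2\kappa)\end{pmatrix}.$$
The matrix $\Psi$ is the Gram matrix of $e^{-s}$ and $e^{-\kappa s}$ in $L^2(\nu)$. These functions are linearly independent unless $\nu$ is a point mass. □

The same sample shows why Theorem 1 cannot be proved by approximating values. The Gaussian predictor $K_A(0,\cdot)$ equals $e^{-1/2}$ on one class and $e^{-\kappa/2}$ on the other. By (1), a function of norm $R$ for a spherical kernel has class averages differing by at most $2R/\sqrt\ell$.

## 6 Conclusion and Discussion

The bounds of Srebro and Ben-David charge for a learned covariance according to its number of parameters. We have shown that the gain in margin is governed by its condition number. In the worst case over samples and dimensions, learning a matrix of condition number at most $\chi$ reduces $\log(1/\gamma)$ by a factor of $\Theta(\sqrt\chi)$ relative to tuning a scale. Up to the constant in the exponent, the spherical Gaussian is the best fixed substitute for the family $\mathcal K_\kappa$.

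The restriction to homogeneous classifiers is essential. A regularized bias term corresponds to $\psi(q)=(1+e^{-q/2})/2$, to which Theorem 4 applies. With a bias, even a slight anisotropy can give an unbounded gain.

Two quantitative gaps remain. Our constant $C$ is much too large for practical use, and we have not tried to optimize it. We have also not determined the best exponent near $\kappa=1$. It is at least $\kappa$, since the standard basis with all labels positive has $\gamma_{\lambda I}^2=e^{-\lambda}+(1-e^{-\lambda})/\ell$, which tends to $e^{-\lambda}$. For $\kappa=1+\epsilon$ it therefore lies between $1+\epsilon$ and $1+\mathcal O(\sqrt\epsilon)$.
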